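\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\wcal}{\mathcal{W}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\ecal}{\mathcal{E}}
\newcommand{\rcal}{\mathcal{R}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\rbb}{\mathbb{R}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\wout}{w^{\mathrm{out}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}[1]{\langle#1\rangle}
\numberwithin{equation}{section}

\title{Online Mirror Descent Attains the Fast Rates\\ of Convex Penalization in One Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much online mirror descent (OMD) gains statistically from its mirror map. For least squares regression and every strongly convex mirror map, we bound the excess risk after one pass by the localized error of the estimator that uses the mirror map as a penalty. The averaged iterate loses a constant factor, and the last iterate with halving step sizes loses only logarithmic factors. In particular, plain OMD with the $p$-norm divergence satisfies the oracle inequality of the Lasso under the compatibility condition. Its rate for $s$-sparse vectors in $\rbb^d$ is $s\log(dT)/T$ after $T$ steps, whereas regret analysis gives a rate of order $T^{-1/2}$. Other mirror maps give the minimax rates $s\log(ed/s)/T$ for sparse vectors and $rm/T$ for $m\times m$ matrices of rank $r$, without restarts and without knowledge of the sparsity, the rank or the curvature. For the averaged iterate we also treat non-quadratic losses, including the logistic loss. The proofs compare the dual iterates with a martingale built from the penalized estimator.
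\end{abstract}

\section{Introduction}

High-dimensional learning is possible when the target has some structure, such as sparsity or low rank. Batch methods express this structure by a convex penalty. Online mirror descent expresses it by a mirror map, and reads each example only once. This paper shows that the mirror map yields the same fast rates as the penalty.

Let $\wcal=\rbb^d$ carry a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. A {\bf mirror map} is a lower semicontinuous function $\Psi:\wcal\to[0,\infty]$ with $\min\Psi=0$ that is $\sigma_\Psi$-strongly convex with respect to $\|\cdot\|$. It need not be differentiable. Its Fenchel conjugate $\Psi^*$ is differentiable, and
\begin{equation}\label{lip}
\|\nabla\Psi^*(\theta)-\nabla\Psi^*(\tilde\theta)\|\le\sigma_\Psi^{-1}\|\theta-\tilde\theta\|_*.
\end{equation}
The standard example is the {\bf $p$-norm divergence} $\Psi_p=\frac12\|\cdot\|_p^2$ with $1<p\le2$. It is $(p-1)$-strongly convex for $\|\cdot\|_p$, and the same holds for Schatten norms of matrices \cite{BCL}.

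Let $z_t=(x_t,y_t)$ be independent copies of $Z=(X,Y)$, where $\|X\|_*\le R$. For a loss $\phi$ that is convex and differentiable in its first variable, put $f(w,z)=\phi(\inn{w,x},y)$ and $F(w)=\ebb f(w,Z)$. The {\bf online mirror descent} (OMD) algorithm \cite{NY} is
\begin{equation}\label{omd}
\theta_1=0,\qquad w_t=\nabla\Psi^*(\theta_t),\qquad \theta_{t+1}=\theta_t-\eta_t\nabla_wf(w_t,z_t).
\end{equation}
If $\Psi$ is differentiable, then $\theta_t=\nabla\Psi(w_t)$, and any initial vector can be obtained by adding an affine function to $\Psi$.

We assume throughout that $F$ has a minimizer $w^*$ on $\wcal$, that $\Psi(w^*)<\infty$, and that $H=\nabla^2F(w^*)$ exists and is positive definite. Errors are measured by $\|u\|_H^2=\inn{u,Hu}$. For the least squares loss $\phi(a,y)=\frac12(a-y)^2$ we have $H=\ebb XX^\top$ and $F(w)-F(w^*)=\frac12\|w-w^*\|_H^2$. For this loss we assume that
\begin{equation}\label{noise}
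\ebb\exp\big((Y-\inn{w^*,X})^2/\sigma^2\big)\le2
\end{equation}
for some $\sigma>0$. The linear model may be misspecified.

Lei and Zhou \cite{LZ} characterized the step size sequences for which OMD converges, and obtained the rate $O(1/T)$ for strongly smooth mirror maps. Their motivation was the ability of OMD to exploit sparsity, and they asked for explicit rates for $\Psi_p$, which is not strongly smooth when $p<2$ and $d>1$. For $p$ close to $1$, regret analysis gives an excess risk of order $\sigma\|w^*\|_1\sqrt{\log d/T}$ \cite{SST}. The Lasso attains $\sigma^2s\log d/T$ when $w^*$ is $s$-sparse \cite{BRT}. Previous work closed this gap by changing the algorithm, mainly through restarts on shrinking balls (see Section \ref{sec:discussion}). We show that \eqref{omd} itself attains the fast rate.

We use two standard step size schemes, each determined by an integer $n\ge3$ and a number $\eta>0$.
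\begin{description}
\item[(A)] \emph{Averaged iterate.} Let $K=1$, $T=n$ and $\eta_t\equiv\eta$. The output $\wout$ is $\bar w_T=\frac1T\sum_{t=1}^Tw_t$.
\item[(L)] \emph{Last iterate.} Let $K=\lceil\log_2n\rceil$, $T=Kn$, and $\eta_t=2^{-k}\eta$ for $kn<t\le(k+1)n$. The output $\wout$ is $w_{T+1}$.
\end{description}
In both cases we write
$$\lambda=\frac1{n\eta},\qquad I_k=\{kn+1,\ldots,(k+1)n\}\quad(0\le k<K).$$
The letters $c,C$ denote positive absolute constants which may change from line to line. Numbered constants are absolute and fixed.

Our first theorem illustrates the general results in the case of $\Psi_p$. For a nonempty set $S\subset\{1,\ldots,d\}$, let $u_S$ be $u$ with its entries outside $S$ set to zero. The compatibility constant \cite{vdGB} is
$$\kappa_S=\inf\big\{|S|\,\|u\|_H^2/\|u_S\|_1^2:\ u\ne0,\ \|u_{S^c}\|_1\le3\|u_S\|_1\big\}.$$
It is at least the smallest eigenvalue of $H$, and may be much larger.

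\begin{theorem}\label{thm:sparse}
Consider the least squares loss with \eqref{noise}, $\|X\|_\infty\le1$ and $w^*\ne0$. Let $q=2+\log(dT)$, $p=q/(q-1)$, $\Psi=\Psi_p$ and $B=\|w^*\|_p$. Suppose that
\begin{equation}\label{step-p}
\eta\le c\min\Big\{\frac{B}{\sigma\sqrt{qn}},\ \frac1{qK^2\log T}\Big\},
\end{equation}
and put $\mu=\lambda B$. Then, for both schemes and every nonempty $S$,
\begin{equation}\label{oracle}
\ebb\|\wout-w^*\|_H^2\le CK^2\Big(\frac{\mu^2|S|}{\kappa_S}+\mu\|w^*_{S^c}\|_1\Big).
\end{equation}
In particular, if $w^*$ has support $S$ of size $s$ and equality holds in \eqref{step-p}, then
\begin{align*}
\ebb\|\bar w_T-w^*\|_H^2&\le\frac{Cs}{\kappa_S}\Big(\frac{\sigma^2\log(dT)}{T}+\frac{B^2q^2\log^2T}{T^2}\Big)&&\text{for (A)},\\
\ebb\|w_{T+1}-w^*\|_H^2&\le\frac{Cs}{\kappa_S}\Big(\frac{\sigma^2\log(dT)\log^3T}{T}+\frac{B^2q^2\log^{10}T}{T^2}\Big)&&\text{for (L)}.
\end{align*}
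\end{theorem}

Inequality \eqref{oracle} has the form of the oracle inequality for the Lasso with parameter $\mu$, and it also covers approximately sparse vectors. The step size depends on the ratio $B/\sigma$, as it does in regret analysis, but not on $s$ or $\kappa_S$. Theorem \ref{thm:norm} below uses another mirror map to remove the dependence on $B$ and to replace $\log(dT)$ by the optimal $\log(ed/s)$.

The analysis rests on one inequality for the dual iterates. It allows us to compare them with a random vector that depends on the whole sample, including future examples. This vector absorbs the noise in the directions to which $\nabla\Psi^*$ is insensitive, so only the remaining directions contribute to the error.

\section{Main Results}

For $w=\nabla\Psi^*(\theta)$, the Bregman distance is
$$D_\Psi(u,w)=\Psi(u)+\Psi^*(\theta)-\inn{u,\theta}\ge\frac{\sigma_\Psi}2\|u-w\|^2.$$
When $\Psi$ is not differentiable it depends on the dual vector $\theta$ attached to $w$, which for $w_t$ is $\theta_t$. Our benchmark is the following quantity.

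\begin{definition}\label{def:error}
For $v\in\rbb^d$, the {\bf penalized estimator} with noise $v$ is
$$\hat w=\arg\min_{w}\Big\{\frac12\|w-w^*\|_H^2-\inn{w,v}+\lambda\Psi(w)\Big\}.$$
Its dual vector is $P(v)=\lambda^{-1}(v-H(\hat w-w^*))\in\partial\Psi(\hat w)$, and its {\bf error} is
$$\ecal_\lambda(v)=\|\hat w-w^*\|_H^2+2\lambda D_\Psi(w^*,\hat w).$$
\end{definition}

Let $\bg$ denote a standard Gaussian vector. For $v=\sigma H^{1/2}\bg/\sqrt T$, the vector $\hat w$ is the $\Psi$-penalized least squares estimator from the observation $H^{1/2}w^*+\sigma\bg/\sqrt T$. For general designs we use a class of subgaussian noises.

\begin{definition}
Let $\psi:\wcal\setminus\{0\}\to(0,\infty)$ and $a>0$. We denote by $\rcal_\lambda(a)$ the supremum of $\ebb\,\ecal_\lambda(\zeta)$ over all centered random vectors $\zeta$ with
\begin{equation}\label{tail}
\pbb\big(|\inn{u,\zeta}|>a\psi(u)x\big)\le2e^{-x^2/2},\qquad\forall u\ne0,\ x\ge0.
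\end{equation}
For the least squares loss, write $r(w)=\inn{w,X}-Y$. We call $\psi$ a {\bf tail gauge} if
\begin{equation}\label{gauge}
\ebb\big[r(w)^2\exp\big(\inn{u,X}^2/\psi(u)^2\big)\big]\le3\big(\sigma^2+\ebb\,r(w)^2\big),\qquad\forall u\ne0,\ w\in\wcal.
\end{equation}
\end{definition}

The function $\psi_\infty(u)=\operatorname{ess\,sup}|\inn{u,X}|$ is always a tail gauge, since $e<3$. We say that $X$ is $\nu$-subgaussian if $\ebb\exp(\inn{u,X}^2/\nu^2)\le2$ whenever $\|u\|_H=1$. In that case $2\nu^2\|\cdot\|_H$ is a tail gauge, as shown in Section \ref{sec:noise}.

\subsection{Statements of general results}

The main theorem, proved in Section \ref{sec:noise}, holds for every mirror map. Its constants do not depend on the dimension or on $H$.

\begin{theorem}\label{thm:main}
Consider the least squares loss with \eqref{noise}, any mirror map $\Psi$, and either scheme. Assume that
\begin{equation}\label{step}
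\eta\le\frac{\sigma_\Psi}{2R^2K^2\log T},
\end{equation}
and put $\tilde\sigma^2=\sigma^2+\lambda\Psi(w^*)$.
\begin{enumerate}[(a)]
\item For every tail gauge,
$$\ebb\|\wout-w^*\|_H^2\le CK^2\Big[\rcal_\lambda\Big(\frac{C_0\tilde\sigma}{\sqrt n}\Big)+\frac{\tilde\sigma^2}{n^2}\Big].$$
\item If $X$ is $\nu$-subgaussian, then
$$\ebb\|\wout-w^*\|_H^2\le CK^2\Big[\ebb\,\ecal_\lambda\Big(\frac{C_1\nu^2\tilde\sigma}{\sqrt n}H^{1/2}\bg\Big)+\frac{\tilde\sigma^2}{n^2}\Big].$$
\end{enumerate}
\end{theorem}

If $\Psi$ is differentiable, formula \eqref{var} below gives $\ecal_\lambda(v)\le\|v-\lambda\nabla\Psi(w^*)\|_{H^{-1}}^2$. So for a fixed problem and equality in \eqref{step}, the last iterate satisfies $\ebb\|w_{T+1}-w^*\|^2=O(T^{-1}\log^3T)$. This applies to every $\Psi_p$ with $1<p\le2$. The theorem is most useful when $\ecal_\lambda$ is far below this bound, as in Theorem \ref{thm:sparse}.

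The second general result, proved in Section \ref{sec:iterates}, treats non-quadratic losses. After squaring, its additional term is of the order of the \emph{square} of the usual regret bound.

\begin{theorem}\label{thm:loss}
Assume that $|\phi'|\le1$, that $\|\cdot\|_H\le R\|\cdot\|$, and that for some $\Lambda\ge0$,
\begin{equation}\label{third}
\|\nabla F(w)-H(w-w^*)\|_{H^{-1}}\le\Lambda\big(F(w)-F(w^*)\big),\qquad\forall w\in\wcal.
\end{equation}
Take $\psi=\psi_\infty$. Then for any mirror map, scheme (A) with $\eta\le\sigma_\Psi/R^2$ satisfies
$$\ebb\|\bar w_T-w^*\|_H\le2\sqrt{\rcal_\lambda(T^{-1/2})}+\Lambda\Big(2\lambda\Psi(w^*)+\frac{\eta R^2}{\sigma_\Psi}\Big).$$
\end{theorem}

\subsection{Results with $p$-norm divergence and nonsmooth mirror maps}

The results of this and the next subsection are proved in Section \ref{sec:explicit}. The first one shows that for large $q$ the differentiable map $\Psi_p$ behaves like an $\ell_1$ penalty.

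\begin{proposition}\label{prop:p}
Let $q\ge\max\{2,\log(2d)\}$, $p=q/(q-1)$, $\Psi=\Psi_p$, $B=\|w^*\|_p$ and $\mu=\lambda B$. Assume $\|X\|_\infty\le1$ and take $\psi=\psi_\infty$. If $\mu\ge110\,a\sqrt q$, then for every nonempty $S$,
$$\rcal_\lambda(a)\le\frac{2\mu^2|S|}{\kappa_S}+3\mu\|w^*_{S^c}\|_1+\mu Bde^{-q}.$$
\end{proposition}

Next we add a multiple of a norm $J$ to the mirror map, as the randomized sparse Kaczmarz method \cite{LZ18} does with the $\ell_1$ norm. The relevant complexity is
$$\Delta_J=\ebb\dist_2^2\big(\bg,\partial J(w^*)\big),$$
where $\dist_2$ is the Euclidean distance. This quantity governs convex recovery and denoising \cite{CRPW,ALMT,OH}.

\begin{theorem}\label{thm:norm}
Consider the least squares loss with \eqref{noise}. Let $X$ be $\nu$-subgaussian and $\kappa I\preceq H\preceq I$ with $\kappa>0$. Let $\Psi_0$ be a differentiable $\sigma_\Psi$-strongly convex mirror map with $\Psi_0(0)=0$, let $J$ be any norm, and set
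$$\Psi=\Psi_0+\lambda^{-1}\mu J,\qquad\mu=2C_1\nu^2\sigma/\sqrt n.$$
If \eqref{step} holds and $\lambda\Psi(w^*)\le3\sigma^2$, then
\begin{equation}\label{statdim}
\ebb\|\wout-w^*\|_H^2\le\frac{CK^2}{\kappa}\Big(\frac{\nu^4\sigma^2(\Delta_J+1)}{n}+\lambda^2\|\nabla\Psi_0(w^*)\|_2^2\Big).
\end{equation}
For scheme (A), with $q=2+\log d$ and $p=q/(q-1)$, this gives the following.
\begin{enumerate}[(a)]
\item Let $\|X\|_\infty\le1$, $\Psi_0=\Psi_p$ and $\eta=c/(q\log T)$. Let $J(w)=\sum_j\omega_j|w|_{(j)}$, where $\omega_j=\sqrt{2\log(2ed/j)}$ and $|w|_{(j)}$ is the $j$-th largest absolute entry of $w$. If $w^*$ has $s\ge1$ nonzero entries and $T\ge C\nu^4\sigma^{-2}\|w^*\|_1^2q^2\log^2T$, then
$$\ebb\|\bar w_T-w^*\|_H^2\le\frac{C\nu^4\sigma^2s\log(ed/s)}{\kappa T}.$$
\item Let $\wcal$ be the space of $m\times m$ matrices, with Schatten norms $\|\cdot\|_{S_p}$. Let $\|X\|_{S_\infty}\le3\sqrt m$, $\Psi_0=\frac12\|\cdot\|_{S_p}^2$, $\eta=c/(mq\log T)$ and $J=2\sqrt m\|\cdot\|_{S_1}$. If $w^*$ has rank $r\ge1$ and $T\ge C\nu^4\sigma^{-2}m\|w^*\|_{S_1}^2q^2\log^2T$, then
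$$\ebb\|\bar w_T-w^*\|_H^2\le\frac{C\nu^4\sigma^2rm}{\kappa T}.$$
\end{enumerate}
\end{theorem}

For fixed $\nu$ and $\kappa$, these are the minimax rates of sparse and low-rank regression \cite{RWY,BLT,CP}. If $\|w^*\|_2/\sigma$ is also bounded, the conditions on $T$ ask for $s$ and $rm$ examples respectively, up to logarithmic factors. The algorithms use none of $s$, $r$, $\kappa$ or the size of $w^*$. The norm in (a) is the SLOPE norm, whose batch optimality is proved in \cite{BLT}.

\subsection{Explicit results with the logistic loss}

Theorem \ref{thm:loss} gives a fast rate for sparse classification.

\begin{theorem}\label{thm:logistic}
Let $\phi(a,y)=\log(1+e^{-ay})$, $Y\in\{-1,1\}$ and $\|X\|_\infty\le1$. Assume that $\ebb|\inn{u,X}|^3\le\chi\|u\|_H^3$ for all $u$, and that $w^*$ has support $S$ of size $s\ge1$. Let $q,p,\Psi,B$ be as in Theorem \ref{thm:sparse}, and let $T\ge B^2q$. Then scheme (A) with $\eta=B/(110\sqrt{qT})$ satisfies
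$$\ebb\|\bar w_T-w^*\|_H\le C\big(\kappa_S^{-1/2}+\chi^2\|w^*\|_2\big)\sqrt{\frac{s\log(dT)}{T}}.$$
\end{theorem}

\subsection{Comparison and discussion}\label{sec:discussion}

One-pass rates of order $\sigma^2s\log d/T$ were obtained by Agarwal, Negahban and Wainwright \cite{ANW} with a multistage method. Later work \cite{GW,JKT,BIJP} developed this approach, and \cite{FJL} extends it to dependent data. These methods repeatedly move the center of the mirror map or of the domain, and use shrinking balls, penalties or sparsification. They take the sparsity and a curvature constant as inputs, or select them by an outer procedure. The single-stage method of \cite{SWL} obtains fast rates under irrepresentability-type conditions on the design. To our knowledge, Theorem \ref{thm:sparse} is the first fast sparse rate for unmodified OMD with $\Psi_p$, and Theorem \ref{thm:norm} is the first bound for it in terms of $\Delta_J$ for an arbitrary norm. Theorem \ref{thm:norm}(a) also improves the factor $\log d$ in the multistage bounds to $\log(ed/s)$.

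The closest analysis is that of Flammarion and Bach \cite{FB}. They study averaged dual averaging for least squares in a general Bregman geometry. We take from them the use of the $H^{-1}$ norm for the dual iterates, together with the identity of Polyak and Juditsky \cite{PJ} for the average. Their variance term is $\sigma^2d/T$ in every geometry. They note that it shows no gain from $\ell_1$ regularization and leave such a gain open. Theorem \ref{thm:main} provides one when the structure is placed in the mirror map. For the last iterate, Ge et al.\ \cite{GKKN} showed in the Euclidean case that geometrically decaying step sizes attain $\sigma^2d/T$ up to logarithms.

For \emph{batch} mirror descent with early stopping, localized risk bounds appear in \cite{VKR,WKR}, and comparisons with penalization in \cite{PZTT}. There every step uses the same data. In OMD every step brings new noise, which itself depends on the current iterate. Our benchmark is a penalized offset complexity in the sense of \cite{LRS}, since
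$$\ecal_\lambda(v)=\sup_w\big\{2\inn{w-w^*,v}-\|w-w^*\|_H^2-2\lambda(\Psi(w)-\Psi(w^*))\big\}.$$

Our results have some limitations. They hold in expectation, the inputs are bounded, and the horizon is fixed in advance. The initial error is forgotten at a polynomial rate, whereas the methods of \cite{JKT,BIJP} forget it exponentially fast and so have better bounds when the noise is very small. We do not know whether the factor $\log^3T$ for the last iterate is necessary.

\section{A Key Inequality and Idea of Analysis}

We give the dual space the inner product $(\theta,\tilde\theta)=\inn{H^{-1}\theta,\tilde\theta}$, with norm $|\cdot|$, and define
$$G(\theta)=\Psi(w^*)+\Psi^*(\theta)-\inn{w^*,\theta}\ge0.$$
Thus $G$ is convex, $G(\theta_t)=D_\Psi(w^*,w_t)$ and $G(0)=\Psi(w^*)$. Its gradient for this inner product is $G'(\theta)=H(\nabla\Psi^*(\theta)-w^*)$, so
$$|G'(\theta_t)|=\|w_t-w^*\|_H.$$
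For least squares, and by assumption in Theorem \ref{thm:loss}, we have $\|\cdot\|_H\le R\|\cdot\|$ and hence $\|\cdot\|_*\le R|\cdot|$. By \eqref{lip}, $G'$ is Lipschitz with constant $\ell=R^2/\sigma_\Psi$. Write $D_G(\theta,\pi)=G(\theta)-G(\pi)-(G'(\pi),\theta-\pi)$. Standard properties of nonnegative smooth convex functions give
\begin{equation}\label{coco}
|G'(\theta)-G'(\pi)|^2\le2\ell D_G(\theta,\pi),\qquad|G'(\theta)|^2\le2\ell G(\theta),
\end{equation}
and show that $\theta\mapsto\theta-\eta G'(\theta)$ is nonexpansive for $0\le\eta\le1/\ell$.

The vector $P(v)$ of Definition \ref{def:error} solves $G'(P)=v-\lambda P$. It is therefore the minimizer in
\begin{equation}\label{var}
\ecal_\lambda(v)=\min_{P\in\rbb^d}\big\{|v-\lambda P|^2+2\lambda G(P)\big\}.
\end{equation}
It follows that $\ecal_\lambda$ is convex and that $P(v)$ is a Lipschitz function of $v$.

Let $\fcal_t$ be generated by $z_1,\ldots,z_t$. The gradient noise $\xi_t=\nabla F(w_t)-\nabla_wf(w_t,z_t)$ is a martingale difference sequence. It is square integrable, by \eqref{lip} and induction. Put $\bar\xi_k=\frac1n\sum_{t\in I_k}\xi_t$. For least squares, \eqref{omd} reads
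\begin{equation}\label{dual}
\theta_{t+1}=\theta_t-\eta_tG'(\theta_t)+\eta_t\xi_t.
\end{equation}

\begin{lemma}\label{lem:key}
Let $m_1,\ldots,m_T$ be square integrable martingale differences for some filtration $(\fcal_t)$, and let $0\le\eta_t\le1/\ell$ be deterministic. Define $\theta_1=0$ and $\theta_{t+1}=\theta_t-\eta_tG'(\theta_t)+m_t$. Then every square integrable $\fcal_T$-measurable vector $P$ satisfies
\begin{multline}\label{key}
\ebb|\theta_{T+1}-P|^2+2\sum_{t=1}^T\eta_t(1-\ell\eta_t)\ebb G(\theta_t)\\
\le\ebb\Big|\sum_{t=1}^Tm_t-P\Big|^2+2\Big(\sum_{t=1}^T\eta_t\Big)\ebb G(P).
\end{multline}
\end{lemma}

\begin{proof}
Let $P_t=\ebb[P|\fcal_{t-1}]$ and $\tilde m_t=m_t-(P_{t+1}-P_t)$. The $\tilde m_t$ are martingale differences, and
$$\theta_{t+1}-P_{t+1}=\theta_t-P_t-\eta_tG'(\theta_t)+\tilde m_t.$$
Convexity gives $(G'(\theta_t),\theta_t-P_t)\ge G(\theta_t)-G(P_t)$, and Jensen's inequality gives $\ebb G(P_t)\le\ebb G(P)$. Expanding the square and using \eqref{coco}, we obtain
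$$\ebb|\theta_{t+1}-P_{t+1}|^2+2\eta_t(1-\ell\eta_t)\ebb G(\theta_t)\le\ebb|\theta_t-P_t|^2+2\eta_t\ebb G(P)+\ebb|\tilde m_t|^2.$$
Sum over $t$. We have $P_{T+1}=P$, and by orthogonality $\ebb|P_1|^2+\sum_t\ebb|\tilde m_t|^2=\ebb|\sum_tm_t-P|^2$. This proves \eqref{key}.
\end{proof}

For deterministic $P$, this is the usual estimate for stochastic gradient descent, and it pays for the noise in all $d$ directions. For random $P$, the right side can be minimized separately for each sample, and by \eqref{var} the minimum is a multiple of $\ecal_\lambda$. In the sparse case, $P$ follows the accumulated noise outside the support of $w^*$ while $G(P)$ stays almost zero. Testing a monotone stochastic equation against an adapted process is familiar from stochastic variational inequalities \cite{BR}. The choice made here is the Doob martingale of the penalized estimator's dual vector.

Section \ref{sec:iterates} uses this lemma to bound the error of both outputs by $\ecal_\lambda$ evaluated at averages of the $\xi_t$. Section \ref{sec:noise} then shows that these averages are subgaussian outside a negligible event.

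\section{Convergence of the Averaged and Last Iterates}\label{sec:iterates}

\subsection{The averaged iterate}

\begin{proposition}\label{prop:avg}
For the least squares loss and scheme (A) with $\ell\eta\le1$,
$$\ebb\|\bar w_T-w^*\|_H^2+\frac{4\lambda(1-\ell\eta)}{T}\sum_{t=1}^T\ebb D_\Psi(w^*,w_t)\le4\,\ebb\,\ecal_\lambda(\bar\xi_0).$$
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:key} with $m_t=\eta\xi_t$ and $P=P(\bar\xi_0)$, and multiply by $\lambda^2$. The right side becomes $\ebb\,\ecal_\lambda(\bar\xi_0)$. Since
$$|\bar\xi_0-\lambda\theta_{T+1}|^2\le2\ecal_\lambda(\bar\xi_0)+2\lambda^2|\theta_{T+1}-P|^2,$$
we get
\begin{equation}\label{avg}
\ebb|\bar\xi_0-\lambda\theta_{T+1}|^2+\frac{4\lambda(1-\ell\eta)}{T}\sum_{t=1}^T\ebb G(\theta_t)\le4\,\ebb\,\ecal_\lambda(\bar\xi_0).
\end{equation}
Summing \eqref{dual} shows that $\bar\xi_0-\lambda\theta_{T+1}=H(\bar w_T-w^*)$, which completes the proof.
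\end{proof}

We shall also use the standard one-step estimate, which follows from \eqref{lip} (compare the key identity of \cite{LZ}). For every $u$ with $\Psi(u)<\infty$,
\begin{equation}\label{onestep}
D_\Psi(u,w_{t+1})-D_\Psi(u,w_t)\le\eta_t\inn{u-w_t,\nabla_wf(w_t,z_t)}+\frac{\eta_t^2}{2\sigma_\Psi}\|\nabla_wf(w_t,z_t)\|_*^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
Let $e_t=\nabla F(w_t)-H(w_t-w^*)$, so that $\theta_{t+1}=\theta_t-\eta G'(\theta_t)+\eta\xi_t-\eta e_t$. With the same noise, define $\tilde\theta_1=0$ and $\tilde\theta_{t+1}=\tilde\theta_t-\eta G'(\tilde\theta_t)+\eta\xi_t$. Nonexpansiveness gives $|\theta_{T+1}-\tilde\theta_{T+1}|\le\eta\sum_t|e_t|$. Hence
$$\|\bar w_T-w^*\|_H=\Big|\bar\xi_0-\lambda\theta_{T+1}-\frac1T\sum_te_t\Big|\le|\bar\xi_0-\lambda\tilde\theta_{T+1}|+\frac2T\sum_t|e_t|.$$
The proof of \eqref{avg} applies to $\tilde\theta_t$, so the first term has expectation at most $2(\ebb\,\ecal_\lambda(\bar\xi_0))^{1/2}$. Given $\fcal_{t-1}$, the variable $\inn{u,\xi_t}$ lies in an interval of length $2\psi_\infty(u)$. By the Azuma--Hoeffding inequality, $\bar\xi_0$ satisfies \eqref{tail} with $a=T^{-1/2}$. Finally, \eqref{third}, convexity of $F$ and \eqref{onestep} with $u=w^*$ give
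$$\frac1T\sum_t\ebb|e_t|\le\frac\Lambda T\sum_t\ebb\big[F(w_t)-F(w^*)\big]\le\Lambda\Big(\lambda\Psi(w^*)+\frac{\eta R^2}{2\sigma_\Psi}\Big).$$
Combining these bounds proves the theorem.
\end{proof}

\subsection{The last iterate}

While the step size is large, $|G'(\theta_t)|$ need not be small. We follow instead a version of it at the time scale $\tau>0$, defined as the nonnegative root of
$$V_\tau(\theta)^2=\inf_{\pi,P\in\rbb^d}\Big\{|G'(\pi)|^2+\frac2\tau D_G(P,\pi)+\frac1{\tau^2}|\theta-P|^2\Big\}.$$
By \eqref{coco}, $|G'(\theta)|\le|G'(\pi)|+\sqrt{2\ell D_G(P,\pi)}+\ell|\theta-P|$. Therefore
\begin{equation}\label{terminal}
|G'(\theta)|\le\sqrt3\,V_\tau(\theta)\qquad\text{if }\ell\tau\le1.
\end{equation}
We halve $\tau$ together with the step size, in the spirit of recursive regularization \cite{AZ}. The next lemma, proved in the appendix, is a discrete form of the regularizing effect of gradient flows \cite{Brezis}.

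\begin{lemma}\label{lem:gd}
Let $0<\eta'\le1/\ell$ and $\tau=n\eta'$. Define $\pi_0=\theta$, $h_j=G'(\pi_j)$ and $\pi_{j+1}=\pi_j-\eta'h_j$. Then
$$|h_n|\le V_\tau(\theta),\qquad|\pi_n-\pi_0|\le3\tau V_\tau(\theta),\qquad\eta'^2\sum_{j=0}^{n-1}|h_j|^2\le5\tau^2V_\tau(\theta)^2.$$
\end{lemma}

\begin{proposition}\label{prop:last}
For the least squares loss and scheme (L) with $\ell\eta\le1$,
$$\ebb\|w_{T+1}-w^*\|_H^2\le CK^2\max_{0\le k<K}\ebb\,\ecal_\lambda(v_k),\qquad v_k=\bar\xi_k+\sum_{j<k}2^{-j}\bar\xi_j.$$
\end{proposition}

\begin{proof}
Put $\tau_k=2^{-k}/\lambda$, and define $\delta,A_k\ge0$ by
$$\delta^2=2\max_k\ebb\,\ecal_\lambda(v_k),\qquad A_k^2=\ebb V_{\tau_k}(\theta_{kn+1})^2.$$
The choice $\pi=P=P(0)$ and Jensen's inequality give $A_0^2\le2\lambda^2|P(0)|^2\le2\ecal_\lambda(0)\le\delta^2$.

Fix $k<K$, and write $\alpha=2^{-k}$, $\tau=\alpha\tau_0$, $\eta'=\alpha\eta$ and $A=A_k$. For $0\le j\le n$, let $\vartheta_j=\theta_{kn+j+1}$ and $g_j=G'(\vartheta_j)$. Let $\pi_j,h_j$ be the sequences of Lemma \ref{lem:gd} started at $\vartheta_0$. They are $\fcal_{kn}$-measurable.

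\emph{The comparison vector.} Let $P=P(v_k)$ and $N=\vartheta_0+\tau_0\bar\xi_k-P$. Apply Lemma \ref{lem:key} to the first $kn$ steps, followed by one step with step size $0$, increment $\tau_0\bar\xi_k$ and $\sigma$-field $\fcal_{(k+1)n}$. The increments sum to $\tau_0v_k$, and the step sizes sum to at most $2\tau_0$. Together with \eqref{var} this gives
\begin{equation}\label{NP}
\ebb|N|^2\le\tau_0^2\delta^2,\qquad\ebb G(P)\le\tau_0\delta^2/2.
\end{equation}
Let $P_j$ and $N_j$ be the conditional expectations of $P$ and $N$ given $\fcal_{kn+j}$. Note that $N_0=\pi_0-P_0$. Define
$$E_j=\vartheta_j-(1-\alpha)\pi_j-\alpha P_j,\qquad d_j=g_j-(1-\alpha)h_j.$$
Then $E_0=\alpha N_0$ and
\begin{equation}\label{Erec}
E_{j+1}=E_j-\eta'd_j+\alpha(N_{j+1}-N_j).
\end{equation}

\emph{The coupling error.} Convexity of $G$ gives
$$(g_j,E_j)\ge G(\vartheta_j)-(1-\alpha)G(\pi_j)-\alpha G(P_j).$$
Since $E_j=(\vartheta_j-\pi_j)+\alpha(\pi_j-P_j)$, the first inequality in \eqref{coco} gives
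$$(h_j,E_j)\le G(\vartheta_j)-G(\pi_j)-\frac{\eta'}2|g_j-h_j|^2+\alpha(h_j,\pi_j-P_j).$$
Moreover, $G(\vartheta_j)\ge\frac{\eta'}2|g_j|^2$ and $|d_j|^2\le\alpha|g_j|^2+(1-\alpha)|g_j-h_j|^2$. Combining these four inequalities, we find
$$(d_j,E_j)\ge\frac{\eta'}2|d_j|^2-\alpha G(P_j)-\alpha(1-\alpha)(h_j,\pi_j-P_j).$$
Now square \eqref{Erec}, take expectations and sum over $j<n$. Orthogonality of the increments of $N_j$, Jensen's inequality and the identity $\ebb(h_j,P_j)=\ebb(h_j,P_0)$ yield
$$\ebb|E_n|^2\le\alpha^2\ebb|N|^2+2\alpha\tau\,\ebb G(P)+2\alpha(1-\alpha)\,\ebb\Big[\eta'\sum_{j<n}(h_j,\pi_j-P_0)\Big].$$
The expression in brackets equals
$$(\pi_0-\pi_n,N_0)-\frac12|\pi_n-\pi_0|^2+\frac{\eta'^2}2\sum_{j<n}|h_j|^2.$$
By Lemma \ref{lem:gd} and \eqref{NP}, its expectation is at most $3\tau\tau_0A\delta+\frac52\tau^2A^2$. Hence
\begin{equation}\label{En}
\ebb|E_n|^2\le\tau^2\big(2\delta^2+6A\delta+5\alpha A^2\big).
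\end{equation}

\emph{The recursion.} Let $\tilde P=(1-\alpha)\pi_n+\alpha P$, so that $\vartheta_n-\tilde P=E_n$. Since $D_G$ is convex in its first argument and $G\ge0$,
$$D_G(\tilde P,\pi_n)\le\alpha D_G(P,\pi_n)\le\alpha\big[G(P)+(h_n,\pi_n-P)\big].$$
We have $\ebb(h_n,\pi_n-P)=\ebb(h_n,\pi_n-\pi_0+N_0)\le3\tau A^2+\tau_0A\delta$. Therefore
$$\ebb D_G(\tilde P,\pi_n)\le\tau\big(\delta^2/2+A\delta+3\alpha A^2\big).$$
Use the pair $(\pi_n,\tilde P)$ in the definition of $V_{\tau/2}(\vartheta_n)$. With $\ebb|h_n|^2\le A^2$ and \eqref{En}, this gives
$$A_{k+1}^2\le(1+32\alpha)A^2+28A\delta+10\delta^2\le(1+2^{5-k})(A_k+14\delta)^2.$$
The product $\prod_{k\ge0}(1+2^{5-k})$ is finite, so $A_K\le CK\delta$. Finally $\tau_K\le\eta\le1/\ell$, and \eqref{terminal} completes the proof.
\end{proof}

\section{Bounding the Gradient Noise}\label{sec:noise}

In this section we work under the assumptions of Theorem \ref{thm:main}. Write
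$$r_t(u)=\inn{u,x_t}-y_t,\qquad r_t=r_t(w_t),\qquad Q(u)=\ebb\,r(u)^2=2F(u).$$
The size of $\xi_t$ depends on the residual $r_t$, so we first bound the residuals on each block $I_k$. We use a Bernstein-type inequality, proved in the appendix.

\begin{lemma}\label{lem:bern}
Let $u_t$ be $\fcal_{t-1}$-measurable with $R\|u_t-w^*\|\le b$, and let $\beta_t\in[0,1]$ be deterministic. For $\varepsilon\in(0,1]$ and $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\sum_t\beta_t\big(r_t(u_t)^2-Q(u_t)\big)\Big|\le\varepsilon\sum_t\beta_t\big(Q(u_t)+\sigma^2\big)+\frac{C(b^2+\sigma^2)x}{\varepsilon}.$$
\end{lemma}

\begin{lemma}\label{lem:residual}
There is an event $\Omega$ with $\pbb(\Omega^c)\le Cn^{-8}$ on which
$$\sum_{t\in I_k}\big(r_t^2+Q(w_t)\big)\le Cn\tilde\sigma^2,\qquad0\le k<K.$$
\end{lemma}

\begin{proof}
Let $\gamma=\ell\eta$ and $\varepsilon=1/(2K)$. By \eqref{step}, $\gamma\le1/(2K^2\log T)\le\varepsilon$. Since $2r_t(r_t(u)-r_t)\le r_t(u)^2-r_t^2$, the estimate \eqref{onestep} implies
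\begin{equation}\label{regret}
2D_\Psi(u,w_{t+1})-2D_\Psi(u,w_t)\le\eta_t\big[r_t(u)^2-(1-\varepsilon)r_t^2\big].
\end{equation}
Put $U=\sum_{t\le T}(\eta_t/\eta)r_t(w^*)^2$. Taking $u=w^*$ in \eqref{regret} and using strong convexity, we obtain
\begin{equation}\label{crude}
R^2\|w_t-w^*\|^2\le\gamma\big(2n\lambda\Psi(w^*)+U\big),\qquad t\le T.
\end{equation}
By \eqref{noise} and Jensen's inequality, $\ebb e^{U/\sigma^2}\le4^n$. So $\pbb(U>(2n+x)\sigma^2)\le e^{-x}$, and in particular $\ebb U^2\le Cn^2\sigma^4$. On the event $\{U\le3n\sigma^2\}$, the right side of \eqref{crude} is at most $b^2:=3\gamma n\tilde\sigma^2$.

We apply Lemma \ref{lem:bern} with this $b$ and $x=9\log T$ to the following sums, replacing $u_t$ by $w^*$ whenever $R\|u_t-w^*\|>b$:
\begin{itemize}
\item for each $k$, the sum over $I_k$ with $\beta_t=1$ and $u_t=w_t$;
\item for each $1\le k<K$ and $i\in I_{k-1}$, the sums over $i\le t\le(k+1)n$ with $\beta_t=\eta_t/\eta_i$, once with $u_t=w_t$ and once with $u_t=w_i$.
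\end{itemize}
There are at most $3T$ sums. Let $\Omega$ be the event that $U\le3n\sigma^2$ and all the resulting inequalities hold. Then $\pbb(\Omega^c)\le e^{-n}+6T^{-8}\le Cn^{-8}$, and no replacement occurs on $\Omega$. We have $\sum_t\beta_t\le2n$, $\gamma K^2\log T\le1$ and $K^2\log T\le Cn$. So on $\Omega$ each of the sums satisfies
\begin{equation}\label{conc}
\Big|\sum_t\beta_t\big(r_t(u_t)^2-Q(u_t)\big)\Big|\le\varepsilon\sum_t\beta_tQ(u_t)+\frac{Cn\tilde\sigma^2}K.
\end{equation}

We now work on $\Omega$. Let $\bar Q_k=\frac1n\sum_{t\in I_k}Q(w_t)$. Summing \eqref{regret} over $I_0$ with $u=w^*$ gives $\sum_{t\in I_0}r_t^2\le6n\tilde\sigma^2$. By \eqref{conc}, $\bar Q_0\le C\tilde\sigma^2$.

For $k\ge1$ we compare with an earlier iterate, as in \cite{SZ}. Let $i$ minimize $Q(w_t)$ over $t\in I_{k-1}$. Summing \eqref{regret} with $u=w_i$ over $i\le t\le(k+1)n$ gives $(1-\varepsilon)\sum_t\beta_tr_t^2\le\sum_t\beta_tr_t(w_i)^2$. Apply \eqref{conc} to both sides. Since $(1+\varepsilon)/(1-\varepsilon)^2\le1+C/K$, we get
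$$\sum_t\beta_t\big(Q(w_t)-Q(w_i)\big)\le\frac{Cn}K\big(Q(w_i)+\tilde\sigma^2\big).$$
The terms with $t\in I_{k-1}$ are nonnegative, $\beta_t=\frac12$ on $I_k$, and $Q(w_i)\le\bar Q_{k-1}$. Hence
$$\bar Q_k\le(1+C/K)\bar Q_{k-1}+C\tilde\sigma^2/K.$$
Iterating gives $\bar Q_k\le C\tilde\sigma^2$ for all $k<K$. The bound on $\sum_{t\in I_k}r_t^2$ then follows from \eqref{conc}.
\end{proof}

\begin{proposition}\label{prop:noise}
Let $v=\sum_{k<K}\alpha_k\bar\xi_k$ with deterministic $\alpha_k\ge0$ and $\sum_k\alpha_k\le3$. Then for every tail gauge,
$$\ebb\,\ecal_\lambda(v)\le2\rcal_\lambda\big(C_0\tilde\sigma/\sqrt n\big)+C\tilde\sigma^2/n^2.$$
\end{proposition}

\begin{proof}
We first treat the event $\Omega$. Fix $u\ne0$ and $\beta\in\rbb$. Put $h=\inn{u,x_t}/\psi(u)$ and $y=-\beta r_th$, so that $|y|\le(\beta^2r_t^2+h^2)/2$. The elementary inequalities $e^y\le1+y+\frac12y^2e^{|y|}$, $(1+y)_+\le1+y+y^2/4$ and $h^2\le e^{h^2/2}$ give
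$$e^{y-\beta^2r_t^2/2}\le1+y+\tfrac34y^2e^{h^2/2}\le1+y+\beta^2r_t^2e^{h^2}.$$
We have $y-\ebb[y|\fcal_{t-1}]=\beta\inn{u,\xi_t}/\psi(u)$. So \eqref{gauge} implies
$$\ebb\Big[\exp\Big(\frac{\beta\inn{u,\xi_t}}{\psi(u)}-3\beta^2\big(r_t^2+Q(w_t)+\sigma^2\big)\Big)\Big|\fcal_{t-1}\Big]\le1.$$
Iterate this bound, with $\beta\alpha_k/n$ in place of $\beta$ on $I_k$. By Lemma \ref{lem:residual},
$$\ebb\big[e^{\beta\inn{u,v}/\psi(u)}1_\Omega\big]\le e^{\beta^2a^2/2},\qquad a=C_0\tilde\sigma/\sqrt n,$$
for a suitable $C_0$. Let $\zeta$ be $v1_\Omega$ multiplied by an independent uniform random sign. It is centered, and satisfies \eqref{tail} by Markov's inequality. Since $\ecal_\lambda\ge0$,
$$\ebb[\ecal_\lambda(v)1_\Omega]\le2\,\ebb\,\ecal_\lambda(\zeta)\le2\rcal_\lambda(a).$$

On $\Omega^c$ a rough bound suffices. By \eqref{lip} and strong convexity,
$$G(\theta)\le G(0)+\|w_1-w^*\|\|\theta\|_*+\frac{\|\theta\|_*^2}{2\sigma_\Psi}\le2\Psi(w^*)+\frac{\|\theta\|_*^2}{\sigma_\Psi}.$$
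Taking $P=v/\lambda$ in \eqref{var} gives $\ecal_\lambda(v)\le4\tilde\sigma^2+n\|v\|_*^2/R^2$. Also $\|\xi_t\|_*\le R|r_t(w^*)|+2R^2\|w_t-w^*\|$. By \eqref{noise}, \eqref{crude} and the bound on $\ebb U^2$, this has $L^4$ norm at most $CR\sqrt n\,\tilde\sigma$, and hence so does $\|v\|_*$. Thus $\ecal_\lambda(v)$ has $L^2$ norm at most $Cn^2\tilde\sigma^2$. The Cauchy--Schwarz inequality gives $\ebb[\ecal_\lambda(v)1_{\Omega^c}]\le C\tilde\sigma^2/n^2$.
\end{proof}

To pass to Gaussian noise we use van Handel's form of Talagrand's comparison theorem \cite[Theorem 1.1]{vH}. It is needed only for Theorems \ref{thm:main}(b) and \ref{thm:norm}.

\begin{lemma}\label{lem:vH}
Let $\zeta$ be a centered random vector in $\rbb^d$ with $\pbb(|\inn{u,\zeta}|>x)\le2e^{-x^2/2}$ for all $x\ge0$ and $\|u\|_2=1$. Then $\ebb\,\varphi(\zeta)\le\ebb\,\varphi(C_2\bg)$ for every convex $\varphi:\rbb^d\to\rbb$, where $C_2$ is an absolute constant.
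\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) follows from Propositions \ref{prop:avg}, \ref{prop:last} and \ref{prop:noise}.

For (b), we check that $\psi=2\nu^2\|\cdot\|_H$ is a tail gauge. Jensen's inequality gives $\nu\ge1$. A variable $W$ with $\ebb e^{W^2}\le2$ has $\ebb W^4\le2$, so
$$\big(\ebb\,r(w)^4\big)^{1/2}\le\sqrt2\big(\sigma+\nu\|w-w^*\|_H\big)^2\le3\nu^2\big(\sigma^2+Q(w)\big).$$
Let $W=\inn{u,X}/(\nu\|u\|_H)$. By convexity, $e^{W^2/(4\nu^2)}-1\le(e^{W^2/2}-1)/(2\nu^2)$, and the right side has $L^2$ norm at most $1/(2\nu^2)$. Now \eqref{gauge} follows from the Cauchy--Schwarz inequality.

If $\zeta$ is centered and satisfies \eqref{tail} for this gauge, then Lemma \ref{lem:vH} applies to $H^{-1/2}\zeta/(2\nu^2a)$. Since $\ecal_\lambda$ is convex, (b) follows from (a) with $C_1=2C_0C_2$.
\end{proof}

\section{Proving Explicit Results}\label{sec:explicit}

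Each explicit bound comes from a suitable choice of $P$ in \eqref{var}.

\begin{proof}[Proof of Proposition \ref{prop:p}]
Let $\zeta$ satisfy \eqref{tail}, and put $b=\|\zeta\|_\infty/\mu$ and $\beta=(1+4b)/3$. Since $\psi_\infty\le1$ on the coordinate vectors,
$$\ebb|\zeta(i)|^q\le2^{1+q/2}\Gamma(1+q/2)a^q\le2(a\sqrt q)^q.$$
Consequently
\begin{equation}\label{beta}
(\ebb b^q)^{1/q}\le\frac{(2d)^{1/q}a\sqrt q}\mu\le\frac e{110}<\frac1{40},\qquad(\ebb\beta^q)^{1/q}\le\frac{11}{30}<\frac1e.
\end{equation}
The vector $\theta^*=\nabla\Psi_p(w^*)$ satisfies $\|\theta^*\|_q=B$ and $\inn{w^*,\theta^*}=B^2$. Let $y=(\zeta-\lambda\theta^*)_S$, so that $\|y\|_\infty\le(1+b)\mu$. By the definition of $\kappa_S$, every $u\in\wcal$ satisfies
$$\inn{u,y}\le(1+b)\mu\|u_S\|_1\le(1+b)\mu\Big(\sqrt{|S|/\kappa_S}\,\|u\|_H+\tfrac13\|u_{S^c}\|_1\Big).$$
The right side is the support function of a sum of two compact convex sets, so $y$ belongs to that sum. That is, $y=y'+y''$ with
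$$|y'|\le(1+b)\mu\sqrt{|S|/\kappa_S},\qquad y''_S=0,\qquad\|y''\|_\infty\le(1+b)\mu/3.$$
Choose $P=(\zeta-y')/\lambda$. Then $P_S=\theta^*_S$ and $\|P_{S^c}\|_\infty\le\beta B$. Hence
$$\|P\|_q^2\le B^2(1+d\beta^q)^{2/q}\le B^2(1+d\beta^q),\qquad\inn{w^*,P}\ge B^2-(1+\beta)B\|w^*_{S^c}\|_1.$$
Since $2G(P)=B^2+\|P\|_q^2-2\inn{w^*,P}$, formula \eqref{var} gives
$$\ecal_\lambda(\zeta)\le(1+b)^2\frac{\mu^2|S|}{\kappa_S}+2(1+\beta)\mu\|w^*_{S^c}\|_1+\mu Bd\beta^q.$$
Take expectations and use \eqref{beta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
Use the norm $\|\cdot\|_p$. Since $d^{1/q}\le e$ and $p-1\ge1/q$, we may take $R=e$ and $\sigma_\Psi=1/q$. So \eqref{step-p} implies \eqref{step} when $c$ is small. Here $\tilde\sigma^2=\sigma^2+\mu B/2$, and \eqref{step-p} gives
$$\frac{q\tilde\sigma^2}n=\frac{q\sigma^2}n+\frac{q\eta\mu^2}2\le(c^2+c)\mu^2.$$
For small $c$, Proposition \ref{prop:p} therefore applies with $a=C_0\tilde\sigma/\sqrt n$. Insert it into Theorem \ref{thm:main}(a). The remainders $\mu Bde^{-q}$ and $\tilde\sigma^2/n^2$ are at most $2\tilde\sigma^2/n\le C\mu^2$. Testing the definition of $\kappa_S$ on a coordinate vector shows that $|S|/\kappa_S\ge1$, so they are absorbed, and \eqref{oracle} follows. With equality in \eqref{step-p},
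$$\mu^2\le C\Big(\frac{\sigma^2q}n+\frac{B^2q^2K^4\log^2T}{n^2}\Big).$$
The two rates follow from $n=T/K$, with $K=1$ for (A) and $K\le C\log T$ for (L).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:norm}]
The function $G$ vanishes on $\partial\Psi(w^*)=\nabla\Psi_0(w^*)+\lambda^{-1}\mu\,\partial J(w^*)$. By \eqref{var},
$$\ecal_\lambda(v)\le\frac2\kappa\Big(\dist_2^2\big(v,\mu\,\partial J(w^*)\big)+\lambda^2\|\nabla\Psi_0(w^*)\|_2^2\Big).$$
Use Theorem \ref{thm:main}(a) with $\psi=2\nu^2\|\cdot\|_H$. Since $\tilde\sigma\le2\sigma$ and $H\preceq I$, Lemma \ref{lem:vH} applies to $C_2\zeta/\mu$ for every $\zeta$ in the definition of $\rcal_\lambda(C_0\tilde\sigma/\sqrt n)$. The squared distance to a convex set is convex, so $\ebb\dist_2^2(\zeta,\mu\,\partial J(w^*))\le\mu^2\Delta_J$. This proves \eqref{statdim}.

(a) Condition \eqref{step} holds with $R=e$ and $\sigma_\Psi=1/q$. We have
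$$J(w^*)\le C\sqrt q\,\|w^*\|_1,\qquad\Psi_0(w^*)\le\|w^*\|_1^2,\qquad\|\nabla\Psi_0(w^*)\|_2^2\le s\|w^*\|_1^2.$$
Since $\lambda=q\log T/(cT)$, the condition on $T$ implies $\lambda\Psi(w^*)\le3\sigma^2$ and $\lambda^2\|\nabla\Psi_0(w^*)\|_2^2\le s\sigma^2/T$.

It remains to bound $\Delta_J$. Let $S$ be the support of $w^*$, and let $g_{(1)}\ge g_{(2)}\ge\cdots$ be the absolute entries of $\bg$ outside $S$. Define $y$ on $S$ to have absolute entries $\omega_1,\ldots,\omega_s$, with the order and signs of $w^*$. Outside $S$, obtain $y$ from $\bg$ by clipping the entry of size $g_{(j)}$ at level $\omega_{s+j}$. By the rearrangement inequality, $\inn{u,y}\le J(u)$ for all $u$, with equality at $w^*$. So $y\in\partial J(w^*)$. A union bound gives, for $x\ge0$,
$$\pbb(g_{(j)}>\omega_j+x)\le(ed/j)^je^{-j(\omega_j+x)^2/2}\le2^{-j}e^{-x^2/2}.$$
Hence $\sum_j\ebb(g_{(j)}-\omega_j)_+^2\le2$. Moreover,
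$$\sum_{j\le d-s}(\omega_j-\omega_{s+j})^2\le\sum_{j\le d-s}(\omega_j^2-\omega_{s+j}^2)\le\sum_{j\le s}\omega_j^2.$$
Therefore $\Delta_J\le\ebb\|\bg-y\|_2^2\le s+4+3\sum_{j\le s}\omega_j^2\le Cs\log(ed/s)$.

(b) Use the norm $\|\cdot\|_{S_p}$. Condition \eqref{step} holds with $R=3e\sqrt m$ and $\sigma_\Psi=1/q$. We have $\Psi_0(w^*)\le\|w^*\|_{S_1}^2$ and $\|\nabla\Psi_0(w^*)\|_2^2\le r\|w^*\|_{S_1}^2$. Since $\lambda=mq\log T/(cT)$, the condition on $T$ implies $\lambda\Psi(w^*)\le3\sigma^2$ and $\lambda^2\|\nabla\Psi_0(w^*)\|_2^2\le rm\sigma^2/T$.

We bound $\Delta_J$ as in \cite{CRPW}. Let $w^*=U_1\Sigma U_2^\top$ be a reduced singular value decomposition, and put $\bg'=(I-U_1U_1^\top)\bg(I-U_2U_2^\top)$. Clip the singular values of $\bg'$ at $2\sqrt m$ and add $2\sqrt m\,U_1U_2^\top$. The result lies in $\partial J(w^*)$. The standard bound $\pbb(\|\bg\|_{S_\infty}>2\sqrt m+x)\le e^{-x^2/2}$ then gives
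$$\Delta_J\le2rm+4rm+m\,\ebb\big(\|\bg'\|_{S_\infty}-2\sqrt m\big)_+^2\le8rm.$$
In both cases the stated rate follows from \eqref{statdim}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:logistic}]
The logistic loss satisfies $|\phi'|\le1$, $0\le\phi''\le\frac14$ and $|\phi'''|\le\frac14$. In particular $H\preceq\ebb XX^\top$, so $\chi\ge1$ and $s/\kappa_S\ge1$. Let $\varrho=\|w-w^*\|_H$. Taylor's formula and H\"older's inequality give
$$|\nabla F(w)-H(w-w^*)|\le\min\{\chi\varrho^2/8,\ \chi\varrho/4\}.$$
Integrating the first bound along the segment from $w^*$ to $w$ gives $F(w)-F(w^*)\ge\varrho^2/2-\chi\varrho^3/24$. This is at least $\varrho^2/4$ when $\varrho\le6/\chi$. By convexity, $F(w)-F(w^*)\ge3\varrho/(2\chi)$ when $\varrho\ge6/\chi$. So \eqref{third} holds with $\Lambda=\chi^2$.

Use the norm $\|\cdot\|_p$, with $R=e$ and $\sigma_\Psi=1/q$. The condition $T\ge B^2q$ ensures $\eta\le\sigma_\Psi/R^2$. We have $\mu=\lambda B=110\sqrt{q/T}$, so Proposition \ref{prop:p} gives
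$$\rcal_\lambda(T^{-1/2})\le\frac{2\mu^2s}{\kappa_S}+\frac{110}T\le\frac{Csq}{\kappa_ST}.$$
Finally, $2\lambda\Psi(w^*)+\eta R^2/\sigma_\Psi\le CB\sqrt{q/T}$ and $B\le\sqrt s\,\|w^*\|_2$. The result follows from Theorem \ref{thm:loss}.
\end{proof}

\section*{Appendix}

Here we prove the two auxiliary lemmas used in Sections \ref{sec:iterates} and \ref{sec:noise}.

\begin{proof}[Proof of Lemma \ref{lem:gd}]
By nonexpansiveness, $|h_j|$ is nonincreasing. By \eqref{coco},
$$G(\pi_j)-G(\pi_{j+1})\ge\eta'(h_{j+1},h_j)+\frac{\eta'}2|h_j-h_{j+1}|^2=\frac{\eta'}2\big(|h_j|^2+|h_{j+1}|^2\big).$$
This implies $G(\pi_j)\ge G(\pi_n)+(n-j)\eta'|h_n|^2$ for $j\le n$. Together with convexity, it also implies that for every $P$,
$$|\pi_{j+1}-P|^2\le|\pi_j-P|^2-2\eta'\big(G(\pi_{j+1})-G(P)\big)-\eta'^2|h_{j+1}|^2.$$
Summing over $j<n$, we obtain
$$|\pi_n-P|^2+2\tau\big(G(\pi_n)-G(P)\big)+\tau^2|h_n|^2\le|\theta-P|^2.$$
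For every $\pi$ we have $G(\pi_n)-G(P)\ge(G'(\pi),\pi_n-P)-D_G(P,\pi)$. Hence
$$|\pi_n-P+\tau G'(\pi)|^2+\tau^2|h_n|^2\le\tau^2|G'(\pi)|^2+2\tau D_G(P,\pi)+|\theta-P|^2.$$
The square root of the right side bounds each of $\tau|h_n|$, $|\pi_n-P+\tau G'(\pi)|$, $\tau|G'(\pi)|$ and $|\theta-P|$. Its infimum is $\tau V_\tau(\theta)$. This proves the first two claims.

For $1\le j\le n$, the first claim with $j$ in place of $n$ gives $|h_j|\le V_{j\eta'}(\theta)\le(n/j)V_\tau(\theta)$. By \eqref{terminal}, $|h_0|\le\sqrt3\,V_{\eta'}(\theta)\le\sqrt3\,nV_\tau(\theta)$. The third claim follows because $3+\sum_{j\ge1}j^{-2}<5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bern}]
Let $M=b^2+\sigma^2$ and $|\alpha|\le1/(8M)$. Fix $u$ with $R\|u-w^*\|\le b$, and write $r=r(u)$ and $r_*=r(w^*)$. Then $|r|\le b+|r_*|$. If $|r_*|\le b$, then $r^4e^{|\alpha|r^2}\le8b^2r^2$. Otherwise
$$r^4e^{|\alpha|r^2}\le16r_*^4e^{r_*^2/(2\sigma^2)}\le C\sigma^4e^{r_*^2/\sigma^2}.$$
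By Taylor's formula and \eqref{noise}, there is an absolute constant $C_3\ge8$ with
$$\ebb e^{\alpha r^2}\le\exp\big(\alpha Q(u)+C_3\alpha^2M(Q(u)+\sigma^2)\big).$$
Apply this conditionally, with $\alpha\beta_t$ in place of $\alpha$, and use $\beta_t^2\le\beta_t$. We obtain
$$\ebb\exp\Big(\sum_t\beta_t\Big[\alpha\big(r_t(u_t)^2-Q(u_t)\big)-C_3\alpha^2M\big(Q(u_t)+\sigma^2\big)\Big]\Big)\le1.$$
Markov's inequality with $\alpha=\pm\varepsilon/(C_3M)$ completes the proof.
\end{proof}

\end{document}
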